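\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\title{Patrols That Displace Poachers:\\ Green Security Bandits without Decomposability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rangers in a protected area must learn where poachers strike while they are trying to catch them. Bandit algorithms for this task escape the curse of dimensionality by assuming that the reward decomposes across targets. This rules out displacement, in which patrolling one region pushes poachers into another. We show that decomposability can be replaced by the assumption that each poacher chooses his best target. Utilities may be unknown and nonlinear, there may be infinitely many types of poacher, and the population may change adversarially. For Lipschitz expected rewards and any fixed number of targets, our algorithm, GECKO, has regret $\tilde O(T^{4/5})$ and never exceeds the patrol budget. Against a fixed population, it finds an $\eps$-optimal patrol in $\tilde O(\eps^{-4})$ rounds, which is already necessary with two targets. These guarantees need just one of three conditions: the budget can cover the range of a single poacher, detection is proportional to effort up to a constant factor, or attacks are observed. Under the first condition, no exponent below $4/5$ is valid for every number of targets. When all three fail, the curse of dimensionality returns.
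\end{abstract}

\section{Introduction}

Poachers react to patrols. When rangers spend more time at one waterhole, some poachers stay home and others move to the next waterhole. This reaction is the reason for modeling green security as a game \citep{fang2015}. It also makes patrols hard to learn, because what rangers find at one target depends on their effort at all the others.

\citet{xu2021} introduced \emph{dual-mandate patrols}, which must detect attacks and gather information at the same time. Dividing effort among $N$ targets is an $N$-dimensional Lipschitz bandit, for which the worst-case regret is of order $T^{(N+1)/(N+2)}$ \citep{kleinberg2019}. Their algorithm, LIZARD, achieves $\tilde O(T^{2/3})$. The improvement rests on the assumption that the reward at a target depends only on the effort at that target, so that no poacher is ever displaced. We ask whether the regret exponent can stay bounded away from~$1$ when unknown poachers respond strategically.

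We show that it can. Each poacher in our model has private utilities that do not increase with patrol effort. He attacks the best of the at most $k$ targets in his range, or stays home. The case $k=N$ is allowed. We introduce GECKO, an algorithm that handles (i)~arbitrary mixtures of such poachers, (ii)~populations chosen by an adaptive adversary, (iii)~unknown, poacher-specific detection probabilities, and (iv)~a budget that binds in every round. Its regret is $\tilde O(T^{4/5})$, where $\tilde O$ hides logarithms and treats all problem parameters other than $T$ and $\eps$ as fixed. Against a fixed population it needs $\tilde O(\eps^{-4})$ rounds, which is optimal. \emph{In its dependence on accuracy, learning to patrol many targets is no harder than learning to patrol two}, up to logarithms.

Table~\ref{tab} summarizes the regret bounds. For fixed $k$ our upper bounds are polynomial in $N$, and we show that an exponential dependence on $k$ cannot be avoided.

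\begin{table}[ht]
\centering
\caption{Worst-case regret, up to logarithms. The first row is due to \citet{xu2021} and concerns a fixed population. The other rows are proved here.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Setting & Upper bound & Lower bound\\
\midrule
No displacement ($k=1$) & $T^{2/3}$ & \\
Budget at least $k$, arbitrary detection & $T^{4/5}$ & $T^{4/5-O(1/k)}$\\
Any budget, detection comparable to effort & $T^{4/5}$ & $T^{3/4}$\\
Any downward-closed constraints, attacks observed & $T^{4/5}$ & $T^{3/4}$\\
Budget below $k$, arbitrary detection & & $T^{k/(k+1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

Online learning in security games has mostly restricted the attackers. \citet{blum2014} learn to play against a single unknown attacker. \citet{balcan2015} allow an adversarial sequence of attackers from a known finite list of types, and \citet{chen2026} obtain $O(\sqrt T)$ regret in an extension of that model. For general Stackelberg games with unknown types, \citet{bollini2026} prove an impossibility result when only the follower's actions are observed. Other work assumes a parametric response \citep{haghtalab2016} or a response of bounded norm for a known kernel \citep{sessa2020}. \citet{sinha2016} study nonparametric Lipschitz responses, with sample bounds whose exponent grows with the number of targets. To our knowledge, no regret exponent independent of the number of targets was known for general unknown populations.

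The closest work in technique is that of \citet{clm2026a}. They learn a fixed $d$-dimensional distribution function on a grid from $\tilde O(\eps^{-3})$ one-bit queries, and they have since sharpened the resulting regret bounds for $d=2$ \citep{clm2026b,clm2026c}. We use their idea of measuring dyadic boxes by inclusion--exclusion and exploiting the bounded total mass. With a fixed population and no budget, running their estimator once per target and effort level would already give regret $\tilde O(T^{4/5})$. Their search for heavy boxes needs a distribution that stays fixed and the freedom to query the whole cube. We have neither, and Theorem~\ref{thm:curse} shows that the budget is a real obstacle.

We also borrow several classical ideas. Inclusion--exclusion on choice probabilities and the view of rankings as paths come from the theory of random utility \citep{falmagne1978,fiorini2004}. Sparse losses are easier to learn than sparse gains \citep{kwon2016}, and arms of small probability can be treated separately \citep{allenberg2006}. Our update rule is exponential weights with separate exploration rounds \citep{cesa2005}, and our tiling of the feasible set is a discrete version of the decomposition of \citet{whitney1934}.

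\section{Problem Description}

There are $N$ targets. A \emph{patrol} is an effort vector $\beta\in[0,1]^N$, and it is \emph{feasible} if $\sum_i\beta_i\le B$.

A \emph{poacher} $\theta$ has a non-increasing utility function $u_i:[0,1]\to\mathbb R$ for each target, and gets utility $0$ from staying home. Facing $\beta$, he compares the values $u_i(\beta_i)$ and $0$ and takes the best option, breaking ties by a fixed order of his own. If he attacks $i$, he is detected with probability $g_i(\beta_i)$, where $g_i(0)=0$. The defender then receives reward $1$ and learns $i$. Otherwise she receives $0$ and learns nothing more. We write $r_\theta(\beta)$ for her expected reward. The functions $u_i$ and $g_i$ are unknown and vary between poachers.

In round $t$, an adversary who has seen the past chooses a \emph{population} $\cP_t$, which is a distribution over poachers. The defender chooses a feasible patrol $\beta^{(t)}$, and an independently drawn poacher $\theta\sim\cP_t$ responds. With $\mu_t=\E_{\theta\sim\cP_t}r_\theta$, the regret is
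\[
\Reg(T)=\E\Big[\sup_{\beta\text{ feasible}}\sum_{t=1}^T\mu_t(\beta)-\sum_{t=1}^T\mu_t(\beta^{(t)})\Big].
\]
Populations include mixtures of logit responses, since a logit choice maximizes utility plus Gumbel noise. They also cover rounds with $m$ poachers. If $X_i$ of them are detected at target $i$, then reporting $i$ with probability $X_i/m$ simulates one random poacher, and the regret is multiplied by $m$. The reward model of \citet{xu2021} is the case of $N$ poachers, each confined to his own target.

\subsection{Domain Characteristics}

\paragraph{Ranges} The \emph{range} of a poacher is the set of targets that, at zero effort, he prefers to staying home. Ranges are unknown. They belong to a known family $\cS$ of sets of size at most $k$, which is closed under taking subsets. Let $H=|\cS|\le(N+1)^k$. If each range lies within one of $N$ known neighborhoods of $k$ targets, then we may take $H\le N2^k$. Taking $k=N$ and all subsets imposes no restriction.

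\paragraph{Lipschitz-continuity} To compete with all continuous patrols, we assume that each $\mu_t$ is $L$-Lipschitz in the $\ell_1$ norm, with $L\ge1$. Individual poachers may respond discontinuously. Our result for discrete effort levels does not use this assumption.

\paragraph{Visibility} The defender knows that one of the following conditions holds, and knows which.
\begin{itemize}
\item[(A)] \emph{Ample budget.} $B\ge k$.
\item[(D)] \emph{Detectable poachers.} For a known $\Lambda\ge1$, every poacher has $a/\Lambda\le g_i(a)\le\Lambda a$ for all $i$ and all $a\in[0,1]$. The budget is arbitrary.
\item[(O)] \emph{Observed attacks.} The defender always sees the poacher's choice.
\end{itemize}
Under (O) we allow a more general game. The feasible patrols may form any nonempty downward-closed subset of $[0,1]^N$. The observed reward may be any $[0,1]$-valued variable, with mean $g_i(\beta_i)$ after an attack on $i$ and mean $g_0$ if the poacher stays home, and $g_i(0)$ need not vanish. This includes Stackelberg security games and objectives that reward deterrence. Under (A) and (O) we set $\Lambda=1$.

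\subsection{Domain Challenges}

\begin{example}
A poacher always attacks the least patrolled target, and $g_i(a)=a$. Then $r_\theta(\beta)=\min_i\beta_i$. The reward is not additive, and raising the effort at a target can reduce the detections there to zero.
\end{example}

Thus we cannot keep one estimate for each target and effort level. Moreover, a small group of poachers may appear at a target only when all their other options are patrolled heavily enough. The natural way to find such a group is to patrol everywhere and then reduce effort gradually, but the budget forbids this.

\section{GECKO Online Learning Algorithm}

GECKO (Geometric Exploration with Caps to Keep Optimism) maintains a distribution over patrols. In each round it replaces the reward with an optimistic surrogate that can be estimated from a short list of experiments.

Let $J\ge2$ be a power of two and let $\ell=1+\log_2J$. We represent the patrol $x/J$ by the integer vector $x\in\{0,\dots,J\}^N$, and write $\cA$ for the set of feasible such vectors. We write $|x|=\sum_jx_j$ and $[0,x]=\{P\in\mathbb Z^N:0\le P\le x\}$. Our bounds use the quantity
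\[
\Gamma=H\Lambda^3(2k\ell)^{5k},
\]
which is polylogarithmic in $J$.

\subsection{Poachers as Walks}

\begin{lemma}\label{lem:walk}
Each poacher determines a finite walk from the origin, in which each step increases one coordinate in his range by $1$. There are at most $J+1$ steps in each direction. Under patrol $x$, he attacks $i$ exactly when the walk has a step in direction $i$ from a point $P\le x$ with $P_i=x_i$. He stays home exactly when the walk ends in $[0,x]$.
\end{lemma}

In other words, the poacher attacks in the direction in which his walk leaves $[0,x]$. We call that step the \emph{exit}.

A \emph{face} is a pair $F=(i,R)$, where $R\subseteq\{0,\dots,J\}^N$ is a product of intervals with $R_i=\{a\}$ for some level $a$. A box or face is \emph{feasible} if its top corner is. Let $\chi_\theta(F)\in\{0,1\}$ indicate that the walk has a step in direction $i$ from a point of $R$, and let
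\[
z_\theta(F)=g_i(a/J)\,\chi_\theta(F).
\]
A \emph{probe} for a quantity $z_\theta$ is a random feasible patrol, together with a statistic $Z$ that the defender can compute, such that $\E Z=z_\theta$ against every poacher $\theta$. It has \emph{weight} $v$ if $|Z|\le v$ and $\E Z^2\le v$ against every poacher. The constant $1$ has a trivial probe of weight $1$.

\begin{lemma}\label{lem:probe}
Let $F$ be a feasible face at level $a$ whose top corner has at most $k$ nonzero coordinates. Then $z_\theta(F)$ has a probe of weight $4^k$. Under (D), if $a\ge1$, then $(\Lambda J/a)z_\theta(F)$ has a probe of weight $4^k\Lambda^3J$.
\end{lemma}

\subsection{Optimistic Surrogates}

There are far too many faces to probe them all. The next lemma, which is the core of the paper, says that about $J/\xi$ probes suffice for accuracy $\xi$.

\begin{lemma}\label{lem:surrogate}
Assume (A), (D), or (O). Given a distribution $p$ on $\cA$ and $\xi\in(0,1]$, the defender can construct a list of probes $c$, with means $z_\theta(c)$ and weights $v_c$, and signs $\sigma_c(x)\in\{-1,0,1\}$, such that $\tilde r_\theta(x)=\sum_c\sigma_c(x)z_\theta(c)$ has the following properties.
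\begin{itemize}
\item[(a)] $\tilde r_\theta(x)\ge r_\theta(x)$ for every poacher $\theta$ and every $x\in\cA$.
\item[(b)] $\E_{x\sim p}[\tilde r_\theta(x)-r_\theta(x)]\le\Gamma\xi$ for every poacher $\theta$.
\item[(c)] Each $x$ has at most $\Gamma$ nonzero signs, and $\sum_cv_c\le\Gamma J/\xi$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof sketch]
We tile the feasible set with cubes that shrink toward the budget boundary. Within a tile, the reward is the value of a whole slice minus the values of a few dyadic faces. Dropping a subtracted face preserves optimism, so we drop those that $p$ rarely uses. The slices cannot be dropped, and there are too many small tiles. However, a walk that reaches a small tile must first enter a larger box around it, and it enters through a feasible face. In regions that $p$ rarely visits, we use the detections on these entry faces as a \emph{cap} on all the reward behind them. Under (O) no tiles are needed, because one minus the reward is already a sum of nonnegative observable terms.
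\end{proof}

The list depends only on the defender's own distribution $p$. It uses no estimate of where the poachers are, which is why the population may change in every round.

\subsection{Patrol Selection}

Algorithm~\ref{alg} either runs one probe or plays a patrol drawn from its current distribution. By Lemma~\ref{lem:surrogate}(c), the probability of a probe is at most $\gamma$.

\begin{algorithm}[ht]
\caption{GECKO}\label{alg}
\textbf{Inputs:} Grid size $J$, accuracy $\eps\in(0,1]$, exploration rate $\gamma\in(0,1]$\\
$\xi=\eps/\Gamma$, \ $\rho=\gamma\eps/(\Gamma^2J)$, \ $\eta=\eps\rho/\Gamma$, \ $p_1$ uniform on $\cA$\\
\For{$t=1,\dots,T$}{
Construct the probes and signs of Lemma~\ref{lem:surrogate} for $(p_t,\xi)$\\
Select at most one probe, choosing $c$ with probability $\rho v_c$\\
\eIf{a probe $c$ is selected}{
Run it, compute $Z$, and set $\hat r_t(x)=\sigma_c(x)Z/(\rho v_c)$ for all $x\in\cA$
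}{
Play $x\sim p_t$ and set $\hat r_t=0$
}
$p_{t+1}(x)\propto p_t(x)\exp(\eta\hat r_t(x))$
}
\end{algorithm}

\section{Regret Analysis}

We first bound the regret for fixed effort levels, then pass to continuous effort, and finally give lower bounds. The appendix contains complete proofs of all lemmas and theorems.

\subsection{Fixed Discretization}

\begin{theorem}\label{thm:grid}
Assume (A), (D), or (O). With $\eps=\gamma=\min\{1,\Gamma(NJ/T)^{1/4}\}$, the regret of GECKO against the best patrol in $\cA$ is at most
\[
6\,\Gamma\,(NJ)^{1/4}\,T^{3/4}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The estimates $\hat r_t$ are unbiased for the surrogate, so exponential weights competes with the surrogate reward of the best patrol. Optimism transfers this to its true reward. The defender pays for the bias only under her own distribution, where it is at most $\eps$.
\end{proof}

The theorem allows a new, exactly best-responding poacher in every round. For fixed $N$ and $B$ there are $\Theta(J^N)$ patrols within the budget, but the bound becomes nontrivial after $\tilde O(J)$ rounds.

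\subsection{Continuous Effort}

\begin{theorem}\label{thm:main}
Assume (A), (D), or (O), and let every $\mu_t$ be $L$-Lipschitz.
\begin{itemize}
\item[(a)] With $J$ of order $(L^4N^3T)^{1/5}$, GECKO has
\[
\Reg(T)\le9\,\Gamma\,(LN^2)^{1/5}\,T^{4/5}.
\]
\item[(b)] Let the population be fixed. With $\gamma=1$ and $J$ of order $LN/\eps$, after $O(\Gamma^4LN^2\eps^{-4})$ rounds GECKO can recommend a patrol whose expected suboptimality is at most $6\eps$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
Rounding a patrol down to the grid preserves feasibility and loses at most $LN/J$ per round. We balance this loss against the regret on the grid.
\end{proof}

\subsection{Lower Bounds}

Each lower bound applies to every algorithm. It is attained by a fixed population with a $4$-Lipschitz expected reward and non-decreasing detection functions that vanish at zero. In Theorems~\ref{thm:two}--\ref{thm:curse}, $T$ is sufficiently large, and the implied constants depend only on $k$ and $B$.

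\begin{theorem}\label{thm:two}
Let $N\ge k\ge2$ and $B\ge2$. Even if (D) holds with $\Lambda=2$ and attacks are observed, the regret is $\Omega(T^{3/4})$, and reaching expected suboptimality $\eps$ takes $\Omega(\eps^{-4})$ rounds as $\eps\to0$.
\end{theorem}

So the rate $T^{2/3}$ does not survive displacement between two targets, and Theorem~\ref{thm:main}(b) is tight in $\eps$, up to logarithms, under each of the three conditions. The next result shows that the exponent in Theorem~\ref{thm:main}(a) cannot be replaced by a smaller constant.

\begin{theorem}\label{thm:fourfifths}
Let $k\ge3$, $N=k+1$, and $B=k$, so that (A) holds. Then the regret is
$\Omega\big(T^{\frac45-\frac{2}{25k-35}}\big)$.
\end{theorem}

\begin{proof}[Proof sketch]
We hide a gain of $\eps$ at one patrol on a hyperplane of otherwise optimal patrols. The gain is almost invisible from the rest of the hyperplane. Off the hyperplane, where patrols are costly, it is visible only on a region of volume about $\eps^2$.
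\end{proof}

Without any of the three conditions, no exponent below $1$ is valid for all $k$. With arbitrary detection functions, the change occurs exactly at $B=k$.

\begin{theorem}\label{thm:curse}
Let $N=k\ge2$ and $0<B<k$. If detection functions are arbitrary and only detections are observed, then the regret is $\Omega(T^{k/(k+1)})$.
\end{theorem}

Finally, the size of a poacher's range must enter the bound exponentially.

\begin{theorem}\label{thm:exp}
Fix $\alpha\in(0,1)$. For all large $k$, with $N=B=k$, there is a horizon $T$ at which the regret is at least $2^{\Omega_\alpha(k)}T^\alpha$. This holds even if (D) holds with $\Lambda=2$ and attacks are observed.
\end{theorem}

\section{Conclusion}

Displacement destroys the decomposition of the reward, but utility maximization leaves enough structure to keep the regret exponent at $4/5$ for any number of targets. The defender needs either enough budget to cover one poacher's range or some ability to see where displaced poachers go.

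Several questions remain open. We determine the best regret exponent valid for all $k$ only under (A). Under (D) and (O) it lies between $3/4$ and $4/5$. Our guarantees are statistical: GECKO stores a weight for every grid patrol, $\Gamma$ is large, and we have not run experiments. A practical version would need an optimization oracle, and should use the feature similarity and historical data that LIZARD exploits.

\section*{Ethics and Broader Impact}

Probes are deliberately suboptimal patrols, and their cost falls on wildlife. The worst-case exploration rates in this paper should not be read as advice for the field. Maximizing detections can also conflict with deterring attacks, so the objective should be chosen with rangers and affected communities.

\appendix

\section{Proofs of Lemmas~\ref{lem:walk} and~\ref{lem:probe}}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
List the pairs $(i,a)$, with $0\le a\le J$, for which the poacher prefers target $i$ at effort $a/J$ to staying home. Sort them by decreasing $u_i(a/J)$, then by his tie-breaking order, then by increasing $a$. Since $u_i$ is non-increasing, the listed pairs of target $i$ are $(i,0),(i,1),\dots$, in this order. The walk reads the list and takes a step in direction $i$ for each pair $(i,a)$.

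If the step for $(i,a)$ starts at $P$, then $P_j$ counts the earlier pairs of target $j$. Hence $P_i=a$, and $(j,x_j)$ is listed earlier exactly when $x_j<P_j$. The poacher attacks $i$ exactly when $(i,x_i)$ is listed and no $(j,x_j)$ precedes it, which is the stated condition. He stays home exactly when no $(j,x_j)$ is listed, that is, when the endpoint is at most $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Write $F=(i,R)$ and $R_j=\{l_j,\dots,h_j\}$. Let $I=\{j\ne i:l_j>0\}$, so $|I|\le k$. For $U\subseteq I$, let $x^U$ have coordinates $l_j-1$ on $U$ and $h_j$ elsewhere. It lies below the top corner of $R$, so it is feasible. For every $P\ge0$ with $P_i=a$,
\[
\one[P\in R]=\sum_{U\subseteq I}(-1)^{|U|}\one[P\le x^U].
\]
Draw $U$ uniformly and play $x^U$. Let $X\in[0,1]$ be the reward obtained at target $i$, and set $Z=(-1)^{|U|}2^{|I|}X$. Then $\E Z=z_\theta(F)$ by Lemma~\ref{lem:walk}, and $|Z|\le2^k$.

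Under (D), we have $\E Z^2\le4^k\Lambda a/J$. So $(\Lambda J/a)Z$ has second moment at most $4^k\Lambda^3J/a$ and absolute value at most $2^k\Lambda J$.
\end{proof}

\section{Proof of Lemma~\ref{lem:surrogate}}

A \emph{dyadic interval} of length $w\in\{1,2,4,\dots,J\}$ is a set $\{(m-1)w+1,\dots,mw\}\subseteq\{1,\dots,J\}$. Each positive level lies in $\ell$ of them. By repeated halving, any dyadic interval can be \emph{cut at} a level $a$ into at most $\ell$ dyadic intervals, each of which is entirely at most $a$ or entirely above $a$. A face $(i,R)$ is \emph{dyadic} if each $R_j$ with $j\ne i$ is a dyadic interval or $\{0\}$.

\subsection{Conditions (A) and (D)}

Let $r^S_\theta(x)$ equal $r_\theta(x)$ if the exit starts at a point with support exactly $S$, and $0$ otherwise. Exits at level $0$ earn nothing. Therefore $r_\theta=\sum_{\emptyset\ne S\in\cS}r^S_\theta$, and only directions in $S$ contribute to $r^S_\theta$. We construct a surrogate for each $S$, with its own list of probes, and add the results.

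Fix $S$ and put $b=BJ$. Let $x_S$ be $x$ with its coordinates outside $S$ set to zero. If $x_j=0$ for some $j\in S$, then $r^S_\theta(x)=0$ and we use the surrogate $0$. From now on, $x\in\cA$ is positive on $S$.

\paragraph{Tiles}
A \emph{cube} of side $w$ is a product of dyadic intervals of length $w$ on $S$ and of $\{0\}$ elsewhere. Cubes form a tree whose root has side $J$, and each has at most $2^k$ children. A \emph{tile} is a maximal feasible cube. The tiles partition the feasible points with support $S$.

Suppose that $P\le x$ lies in an infeasible cube of side $w$. The top corner of that cube has coordinate sum above $b$, while $|x|\le b$. Hence
\begin{equation}\label{eq:near}
|P|>b-kw\qquad\text{and}\qquad x_j-kw<P_j\le x_j\quad\text{for all }j.
\end{equation}

\paragraph{Cells}
For a cube $D$, let $p(D)=\Pr_{x'\sim p}[x'_S\in D]$. The \emph{cell} of $x$ is the largest cube $D\ni x_S$ with $p(D)<\xi$, or the singleton $\{x_S\}$ if there is no such cube. Every cell is the root or a child of a cube of probability at least $\xi$. There are at most $1/\xi$ such cubes of each side, so the number of cells is at most
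\[
1+2^k(\ell-1)/\xi\le2^k\ell/\xi.
\]
Let $x$ have cell $D$, of side $w$. We split $r^S_\theta(x)$ according to whether the exit starts in a \emph{large} tile, of side at least $w$, or in a \emph{small} tile.

\paragraph{Large tiles}
Let $Q$ be a tile of side $w'\ge w$ that meets $[0,x]$. Either $Q$ is the root, or its parent is infeasible and \eqref{eq:near} applies with side $2w'$. In both cases, $Q$ is obtained from the cube of side $w'$ containing $D$ by shifting down between $0$ and $2k$ side lengths in each coordinate of $S$. So all such tiles belong to a set of at most $\ell(3k)^k$ tiles that depends only on $D$.

For each such $Q$ and each $i\in S$ with $x_i\in Q_i$, consider the \emph{slice} $F=(i,Q\cap\{P_i=x_i\})$. Cutting $Q_j$ at $x_j$ for each $j\in S\setminus\{i\}$ partitions $F$ into at most $\ell^{k-1}$ dyadic faces. Each is contained in $[0,x]$ or disjoint from it, and at least one is contained in it. Call the disjoint ones \emph{misses} of $x$. By Lemma~\ref{lem:walk}, the reward from exits that start in $Q$ and have direction $i$ is exactly
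\begin{equation}\label{eq:slice}
z_\theta(F)-\sum_{\text{misses }F'\text{ in }F}z_\theta(F').
\end{equation}
All these faces lie in $Q$, so they are feasible. In total, $x$ uses at most $k(3k\ell)^k$ slices and misses, and they are distinct.

Call a face \emph{popular} if it is a miss of $x'\sim p$ with probability at least $\xi/J$. There are at most $k(3k\ell)^kJ/\xi$ popular faces. The surrogate for large tiles is the sum of the expressions \eqref{eq:slice}, with the unpopular misses deleted. Since $z_\theta\ge0$, it is optimistic.

A walk has at most $kJ$ steps at positive levels, and each is counted by at most $\ell^{k-1}$ dyadic faces with support $S$. So the expected bias under $p$ is at most
\begin{equation}\label{eq:bias1}
\frac{\xi}{J}\cdot kJ\ell^{k-1}=k\ell^{k-1}\xi.
\end{equation}

\paragraph{Small tiles}
Under (A) the root is feasible, so there are no small tiles and the construction is complete. Assume (D).

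Let $y$ be the top corner of $D$. Then $x_S\le y$ and $|y|<b+kw$. Call the cell $D$ \emph{exposed} if $p(D)<\xi$ and $|y|>b-kw$. Put $a_j=y_j-2kw$, and define the box
\[
Y=\{P\in[0,y]:\ P_j>a_j\text{ for every }j\text{ with }a_j\ge1\}.
\]
Let $V_\theta(D)\in\{0,1\}$ indicate that the walk visits $Y$.

Suppose the exit starts at a point $P$ of a small tile. Then $w\ge2$, so $p(D)<\xi$. The cube of side $w$ containing $P$ is infeasible, so $|P|>b-kw$ by \eqref{eq:near}. Since $P\le x_S\le y$, the cell is exposed and $|y|-|P|<2kw$. Thus $P\in Y$. It follows that the reward from small tiles is zero if $D$ is not exposed, and is at most $V_\theta(D)$ if it is.

We now define the cap $K_\theta(D)$ of an exposed cell. If no $a_j$ is positive, then $0\in Y$ and we set $K_\theta(D)=1=V_\theta(D)$. Otherwise the walk starts outside $Y$. For each $j$ with $a_j\ge1$, let $F_j$ be the face in direction $j$ whose box is $Y$ with its $j$th side replaced by $\{a_j\}$. A monotone walk enters a box at most once, and it can enter $Y$ only through one of these faces. Hence $V_\theta(D)=\sum_j\chi_\theta(F_j)$. The top corner of $F_j$ has coordinate sum $|y|-2kw<b$, so $F_j$ is feasible. Set
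\[
K_\theta(D)=\sum_{j:\,a_j\ge1}\frac{\Lambda J}{a_j}\,z_\theta(F_j).
\]
By (D), $V_\theta(D)\le K_\theta(D)\le\Lambda^2V_\theta(D)$. We add $K_\theta(D)$ to the surrogate of every patrol whose cell is $D$. This proves property (a).

To bound the bias, fix $\theta$ and $w$, and count the exposed cells of side $w$ with $V_\theta(D)=1$. Every $P\in Y$ satisfies $0\le y_j-P_j\le2kw$ on $S$, and therefore
\[
b-3k^2w<|P|<b+kw.
\]
Let $P^0$ be the first point of the walk in this band, if there is one. All later points in the band exceed $P^0$ by at most $4k^2w$ in each coordinate. So for $j\in S$, the coordinate $y_j$ is a multiple of $w$ in $[P^0_j,\,P^0_j+6k^2w]$. This leaves at most $(7k^2)^k$ cells. Each has probability below $\xi$, so the expected bias from caps of all sides is at most
\begin{equation}\label{eq:bias2}
\Lambda^2\ell(7k^2)^k\xi.
\end{equation}

\paragraph{Counting}
Summing \eqref{eq:bias1} and \eqref{eq:bias2} over $S$ gives at most $\Gamma\xi$, which is property (b). A patrol has at most $H(k(3k\ell)^k+k)\le\Gamma$ nonzero signs. A tile has at most $kJ$ slices. By Lemma~\ref{lem:probe}, the total weight for one set $S$ is therefore at most
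\[
\underbrace{\frac{2^k\ell}{\xi}\cdot\ell(3k)^k\cdot kJ\cdot4^k}_{\text{slices}}
+\underbrace{\frac{k(3k\ell)^kJ}{\xi}\cdot4^k}_{\text{popular misses}}
+\underbrace{\frac{2^k\ell}{\xi}\cdot k\cdot4^k\Lambda^3J}_{\text{caps}}
\le\Lambda^3(68k\ell^2)^k\frac J\xi.
\]
Since $\ell\ge2$, we have $68k\ell^2\le(2k\ell)^5$. This proves property (c).

\subsection{Condition (O)}

For a face $F=(i,R)$ at level $a$, define its loss as $\bar z_\theta(F)=(1-g_i(a/J))\chi_\theta(F)$. We also use \emph{home faces} $(0,R)$, where $R$ is any box. Their loss is $1-g_0$ if the walk ends in $R$, and $0$ otherwise. The proof of Lemma~\ref{lem:probe} gives probes of weight $4^k$ for both kinds of loss: take $X$ to be one minus the reward if the observed choice is $i$ (with $i=0$ for staying home), and $0$ otherwise.

For $x\in\cA$, Lemma~\ref{lem:walk} gives
\[
1-r_\theta(x)=\bar z_\theta(0,[0,x])+\sum_{i=1}^N\bar z_\theta\big(i,[0,x]\cap\{P_i=x_i\}\big).
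\]
Split each side $\{0,\dots,x_j\}$ into $\{0\}$ and at most $\ell$ dyadic intervals. Discard a resulting face if its support, together with its direction when $i\ne0$, is not a member of $\cS$. Such a face has zero loss for every poacher. At most $(k+1)H\ell^k$ faces remain. They are feasible because they lie below $x$.

Call a face popular if it appears for $x'\sim p$ with probability at least $\xi/J$. Let $\tilde r_\theta(x)$ be $1$ minus the losses of the popular faces of $x$. Property (a) holds because losses are nonnegative. A walk has at most $k(J+1)$ steps and one endpoint, and each is counted by at most $\ell^k$ of these faces. So the bias is at most $(\xi/J)\cdot3kJ\ell^k\le\Gamma\xi$. Each patrol has at most $1+(k+1)H\ell^k\le\Gamma$ nonzero signs, and the total weight is at most $1+4^k(k+1)H\ell^kJ/\xi\le\Gamma J/\xi$. \qed

\section{Proofs of Theorems~\ref{thm:grid} and~\ref{thm:main}}

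Let $\E_t$ denote expectation given the past and $\cP_t$. Let $\tilde\mu_t$ be the mean of the round-$t$ surrogate under $\cP_t$. By the definition of a probe and Lemma~\ref{lem:surrogate}(c), every $x\in\cA$ satisfies
\[
\E_t\hat r_t(x)=\tilde\mu_t(x),\qquad
|\eta\hat r_t(x)|\le\eta/\rho\le1,\qquad
\eta\,\E_t\hat r_t(x)^2\le\eta\Gamma/\rho=\eps.
\]
We use $e^s\le1+s+s^2$ for $|s|\le1$ twice. First, applying it to the normalizing constants of exponential weights gives
\[
\max_x\sum_t\hat r_t(x)\le\frac{\ln|\cA|}{\eta}+\sum_t\langle p_t,\hat r_t\rangle+\eta\sum_t\langle p_t,\hat r_t^2\rangle.
\]
Second, it gives $\E_t\exp(\eta(\tilde\mu_t(x)-\hat r_t(x)))\le e^{\eta\eps}$. Iterating over $t$, summing over $x$, and applying Jensen's inequality yields
\[
\E\max_x\sum_t\big(\tilde\mu_t(x)-\hat r_t(x)\big)\le\frac{\ln|\cA|}{\eta}+\eps T.
\]
By Lemma~\ref{lem:surrogate}(a) and (b), we have $\mu_t\le\tilde\mu_t$ and $\langle p_t,\tilde\mu_t\rangle\le\langle p_t,\mu_t\rangle+\eps$. Also $\ln|\cA|\le N\ell\le N\Gamma$ and $1/\eta=\Gamma^3J/(\gamma\eps^2)$. Together, these give
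\begin{equation}\label{eq:master}
\E\Big[\max_{x\in\cA}\sum_t\mu_t(x)-\sum_t\langle p_t,\mu_t\rangle\Big]\le\frac{2\Gamma^4NJ}{\gamma\eps^2}+3\eps T.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
If $\Gamma(NJ/T)^{1/4}>1$, the bound exceeds $T$ and is trivial. Otherwise the right side of \eqref{eq:master} equals $5\eps T$. Probe rounds cost at most a further $\gamma T=\eps T$ in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rounding down to the grid preserves feasibility and changes each $\mu_t$ by at most $LN/J$.

For (a), let $J_0=(L^4N^3T)^{1/5}$, and let $J$ be the power of two in $(J_0,2J_0]$. Theorem~\ref{thm:grid} gives
\[
\Reg(T)\le6\Gamma(2NJ_0)^{1/4}T^{3/4}+\frac{LNT}{J_0}=(6\cdot2^{1/4}\Gamma+1)(LN^2)^{1/5}T^{4/5}.
\]

For (b), let $J$ be the power of two in $(LN/\eps,\,2LN/\eps]$, and let $T=\lceil\Gamma^4NJ/\eps^3\rceil$. Recommend a draw from $p_t$, where $t$ is uniform on $\{1,\dots,T\}$. By \eqref{eq:master}, its expected suboptimality within $\cA$ is at most $5\eps$. Rounding adds at most $\eps$.
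\end{proof}

\section{Proofs of the Lower Bounds}

We use a standard change-of-measure argument. Let $\cP_0$ be a population with reward $\mu_0$, and let $\Delta(\beta)=\max\mu_0-\mu_0(\beta)$, where the maximum is over feasible patrols. Let $\omega$ be a random feasible patrol, and let $\cP_\omega$ be a population with reward $\mu_0+f_\omega$. If $q_0$ and $q_\omega$ are the laws of the feedback at $\beta$, write $\KL_\omega(\beta)=\KL(q_0\|q_\omega)$. Recall that
\begin{equation}\label{eq:chi}
\KL(q_0\|q_\omega)\le\sum_o\frac{(q_0(o)-q_\omega(o))^2}{q_\omega(o)}.
\end{equation}

\begin{lemma}\label{lem:lower}
Let $\delta>0$. Suppose that $\Delta(\omega)=0$ and $f_\omega(\omega)\ge\delta$ for all $\omega$. Suppose also that every feasible $\beta$ satisfies
\[
\Pr_\omega[f_\omega(\beta)>\delta/2]\le\frac14
\qquad\text{and}\qquad
\E_\omega\KL_\omega(\beta)\le\frac{\Delta(\beta)+\delta}{16\,\delta T}.
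\]
Then every algorithm has regret at least $\delta T/4$ on one of these populations. If moreover $\E_\omega\KL_\omega(\beta)\le1/(16T)$ for all feasible $\beta$, then every recommendation made after $T$ rounds has expected suboptimality at least $\delta/4$ on one of them.
\end{lemma}

\begin{proof}
We may assume that the regret on $\cP_0$ is at most $\delta T$. By the chain rule, the divergence between the histories under $\cP_0$ and $\cP_\omega$, averaged over $\omega$, is then at most $1/8$. By the inequalities of Pinsker and Jensen, their average total variation distance is at most $1/4$.

Consider the fraction of rounds with $f_\omega(\beta^{(t)})>\delta/2$. Its expectation, averaged over $\omega$, is at most $1/4$ under $\cP_0$, and hence at most $1/2$ under $\cP_\omega$. Every other round has regret at least $\delta/2$ under $\cP_\omega$.

Under the stronger hypothesis, the divergence bound holds for every algorithm, and we apply the same argument to the recommendation.
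\end{proof}

Below, $\psi(a)=\min\{1,2a\}$. The constants $c,C>0$ depend only on $k$ and $B$ and may change between occurrences, and $\eps$ is sufficiently small.

\subsection{Proof of Theorem~\ref{thm:two}}

Only targets $1$ and $2$ are used. Let $\omega$ be uniform on $[5/8,7/8]^2$, and define on $\mathbb R^2$
\[
q(\beta)=\frac12+\frac{\beta_2-\beta_1}{4},\qquad
h_\omega(\beta)=\frac18\max\{0,\,\eps-\|\beta-\omega\|_1\}.
\]
We first show that $q+h_\omega$ is the probability of attacking target $1$ for some distribution of utilities. This function decreases in $\beta_1$ and increases in $\beta_2$, each at rate at least $1/8$. Draw $U$ uniformly from $[0,1]$, and let $s_U(\beta_1)$ be the solution $s$ of $(q+h_\omega)(\beta_1,s)=U$. Then $s_U$ is increasing, and it is at most $4$ on $[0,1]$. A poacher with $u_1=5-s_U$ and $u_2(a)=5-a$ always attacks. Up to ties, he attacks target $1$ exactly when $U\le(q+h_\omega)(\beta)$. The same construction realizes $q$.

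In $\cP_0$, half of the poachers have $(g_1,g_2)=(\psi,\psi/2)$ and half have $(g_1,g_2)=(\psi/2,\psi)$. On unused targets we take $g_i=\psi$. These functions satisfy (D) with $\Lambda=2$. Both halves attack target $1$ with probability $q$. Hence $\mu_0\le3/4$, with equality on $[1/2,1]^2$.

In $\cP_\omega$, the first half uses $q+h_\omega$ instead. Since $h_\omega$ is supported in $[1/2,1]^2$, we get $f_\omega=h_\omega/4$. All rewards are $(2+3/8)$-Lipschitz.

Where $h_\omega>0$, each of the four outcomes (a target, detected or not) has probability at least $1/16$ and changes by at most $h_\omega$. Moreover, $\Pr_\omega[h_\omega(\beta)>0]\le C\eps^2$. By \eqref{eq:chi}, $\E_\omega\KL_\omega(\beta)\le C\eps^4$. Both parts of Lemma~\ref{lem:lower} apply with $\delta=\eps/32$ and $\eps=cT^{-1/4}$. \qed

\subsection{Proof of Theorem~\ref{thm:fourfifths}}

Put $d=k-1$. For $\tau=(\tau_2,\dots,\tau_k)\in[0,1]^d$ and $0\le s<s'\le\infty$, define the poacher $\theta(s,s',\tau)$ as follows. For $2\le j\le k$, he has $u_j(a)=2$ when $a<\tau_j$. He has $u_1(a)=1$ when $a<s'$. All other target utilities equal $-1$. His detection functions are $g_1(a)=\psi(a)\one[a\ge s]$ and $g_j=0$ for $j\ne1$. He can be detected only at target $1$, and this happens with probability
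\begin{equation}\label{eq:type}
\psi(\beta_1)\,\one[s\le\beta_1<s']\prod_{j=2}^k\one[\beta_j\ge\tau_j].
\end{equation}
A \emph{resident} of target $j$ has range $\{j\}$, always attacks, and has $g_j(a)=a$.

\paragraph{Base population}
The population $\cP_0$ has four groups, each of mass $1/4$.
\begin{enumerate}
\item Poachers $\theta(0,\infty,\tau)$, with $\tau$ uniform on $[0,1]^d$.
\item Poachers with the same distribution of utilities, but with $g_1=0$ and $g_j=\psi$ for $j\ge2$.
\item Residents, with mass $c_0=1/(4k+8)$ at each target $j\le k$ and mass $2c_0$ at target $k+1$.
\item Poachers who always stay home.
\end{enumerate}
Groups 1 and 2 together contribute at most $1/4$ to the reward, with equality when $\beta_1,\dots,\beta_k\ge1/2$. Let $\Sigma=\beta_1+\dots+\beta_k$. Since $\beta_{k+1}\le\min\{1,k-\Sigma\}$, group 3 contributes
\[
c_0(\Sigma+2\beta_{k+1})\le c_0\big(k+1-|\Sigma-(k-1)|\big).
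\]
Let $\omega_{k+1}=1$, and let $(\omega_1,\dots,\omega_k)$ be uniform among the points of $[3/5,1]^k$ with sum $k-1$. This set has positive $d$-dimensional volume because $k\ge3$. Both upper bounds are attained at every $\omega$. Hence
\begin{equation}\label{eq:gap}
\Delta(\omega)=0\qquad\text{and}\qquad\Delta(\beta)\ge c_0\,|\Sigma-(k-1)|.
\end{equation}

\paragraph{Perturbation}
For $y_2,\dots,y_k\ge0$, let $G(y)=\eps e^{-t}$, where $t=y_2\cdots y_k/\eps$. The operator $y_j\partial_j$ acts on functions of $t$ as $t\,\frac{\mathrm d}{\mathrm dt}$, so
\[
\partial_2\cdots\partial_kG=t^{-1}\Big(t\frac{\mathrm d}{\mathrm dt}\Big)^{d}e^{-t}.
\]
This is a polynomial in $t$ times $e^{-t}$. So there is a $\kappa\in(0,1/16]$, depending only on $k$, with $\kappa|\partial_2\cdots\partial_kG|\le1/16$. Since $G=\eps$ whenever some $y_j=0$, integration in each variable gives
\begin{equation}\label{eq:G}
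G(y)=\eps+\int_0^{y_2}\!\!\cdots\!\int_0^{y_k}\partial_2\cdots\partial_kG.
\end{equation}

Fix a shift $\zeta\in[0,\eps]^k$. Put $s=\omega_1-\zeta_1$ and $\tau^0=(\omega_j-\zeta_j)_{j=2}^k$. Let $\nu=\nu^+-\nu^-$ be the signed measure on $[0,1]^d$ with an atom of mass $\kappa\eps$ at $\tau^0$ and density $\kappa\,(\partial_2\cdots\partial_kG)(\tau-\tau^0)$ on $\{\tau\ge\tau^0\}$. We modify $\cP_0$ in two ways.
\begin{itemize}
\item Add poachers $\theta(s,s+\eps,\tau)$ according to $\nu^+$.
\item Remove poachers $\theta(0,\infty,\tau)$ from group 1 according to $\nu^-$. Add both $\theta(0,s,\tau)$ and $\theta(s+\eps,\infty,\tau)$ according to $\nu^-$.
\end{itemize}
The removal is possible because $\nu^-$ has density at most $1/16$. The net added mass is the total variation of $\nu$, which is at most $1/8$, and we take it from group 4. Let $\cP_\omega$ be the average of the resulting populations over uniform $\zeta$.

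By \eqref{eq:type} and \eqref{eq:G}, the only change in the feedback is that probability $f_\omega(\beta)$ moves from ``no detection'' to ``detection at target $1$''. Using only the first $k$ coordinates,
\[
f_\omega(\beta)=\kappa\,\E_\zeta\Phi(\beta-\omega+\zeta),\qquad
\Phi(y)=\one[0\le y_1<\eps]\;\one[y_2,\dots,y_k\ge0]\;G(y).
\]
The function $\Phi$ takes values in $[0,\eps]$ and is averaged over a cube of side $\eps$, so $f_\omega$ is $1$-Lipschitz. The base reward is $2$-Lipschitz. Since $\zeta_2\cdots\zeta_k\le\eps$, we have $f_\omega(\omega)\ge\delta:=\kappa\eps/e$. Also, $f_\omega(\beta)>0$ requires $|\beta_1-\omega_1|\le\eps$, which has probability at most $C\eps\le1/4$.

\paragraph{Information}
Where $f_\omega>0$, all of $\beta_1,\dots,\beta_k$ exceed $1/2$. So under $\cP_\omega$, detection at target $1$ has probability at least $2^{-k-1}$, and no detection has probability at least $1/8$. By \eqref{eq:chi},
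\[
\KL_\omega(\beta)\le Cf_\omega(\beta)^2\le C\eps f_\omega(\beta).
\]

Fix $\beta$ and $\zeta$. The point $y=\beta-\omega+\zeta$ has density at most $C$ on the hyperplane $y_1+\dots+y_k=\lambda$, where
\[
\lambda=\Sigma-(k-1)+\textstyle\sum_j\zeta_j\le C(\Delta(\beta)+\eps)
\]
by \eqref{eq:gap}. Put $\alpha=1-2/d\in[0,1)$. Since $e^{-t}\le t^{-\alpha}$, we have $G(y)\le\eps^{1+\alpha}(y_2\cdots y_k)^{-\alpha}$. The integral of $(y_2\cdots y_k)^{-\alpha}$ over the simplex $\{y_j\ge0,\ y_2+\dots+y_k=u\}$ is a Dirichlet integral. It is finite because $\alpha<1$, and by scaling it equals $Cu^{d-1-d\alpha}=Cu$. Taking $u=\lambda-y_1$ and integrating over $y_1\in[0,\eps]$ gives
\[
\E_\omega\Phi(y)\le C\eps^{2+\alpha}\max\{\lambda,0\}.
\]
Therefore
\[
\E_\omega\KL_\omega(\beta)\le C\eps^{4-2/d}\big(\Delta(\beta)+\delta\big).
\]
Lemma~\ref{lem:lower} applies with $\eps=cT^{-d/(5d-2)}$. The regret is at least $cT^{(4d-2)/(5d-2)}$, and this exponent equals $\frac45-\frac2{25k-35}$. \qed

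\subsection{Proof of Theorem~\ref{thm:curse}}

In $\cP_0$, each target has residents of mass $1/(2k)$, and the remaining poachers stay home. Every patrol that spends the whole budget is optimal. Let $\omega$ be uniform among the points of $[B/(2k),1]^k$ with sum $B$. This set has positive $(k-1)$-dimensional volume because $B<k$.

To form $\cP_\omega$, replace mass $\eps$ of the poachers who stay home by
\[
\theta\big(\omega_1-\zeta_1,\ \infty,\ (\omega_j-\zeta_j)_{j=2}^k\big),\qquad\zeta\text{ uniform on }[0,\eps]^k.
\]
By \eqref{eq:type}, $f_\omega(\beta)=\eps\,\psi(\beta_1)\Pr_\zeta[\beta\ge\omega-\zeta]$. This function is $2$-Lipschitz, and $f_\omega(\omega)\ge\delta:=\eps B/k$.

Suppose that $\beta$ is feasible and $f_\omega(\beta)>0$. Then $\beta_j\ge\omega_j-\eps$ for all $j$, and $\sum_j\beta_j\le\sum_j\omega_j$. Hence $\|\beta-\omega\|_\infty\le k\eps$, which has probability at most $C\eps^{k-1}$. On this event, the two affected outcomes have probability at least $c$ and change by at most $\eps$. So $\E_\omega\KL_\omega(\beta)\le C\eps^{k+1}$. Apply Lemma~\ref{lem:lower} with $\eps=cT^{-1/(k+1)}$. \qed

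\subsection{Proof of Theorem~\ref{thm:exp}}

A poacher has signs $s_2,\dots,s_k\in\{-1,1\}$. Given the signs, his thresholds are independent: $\tau_j=0$ if $s_j=1$, and $\tau_j$ is uniform on $[1/2,1]$ otherwise. He has the utilities of $\theta(0,\infty,\tau)$ and breaks ties by index. So he attacks the first $j\ge2$ with $\beta_j<\tau_j$, or target $1$ if there is none.

Half of the poachers have $g_1=\psi$ and $g_j=\psi/2$ for $j\ge2$. The other half have $g_1=\psi/2$ and $g_j=\psi$. In $\cP_0$ the signs are uniform, so $\mu_0\le3/4$, with equality on $[1/2,1]^k$.

Let $M=4^{1/(1-\alpha)}$ and $m=\lfloor(k-1)/M\rfloor$. Let $A$ be a uniform $m$-subset of $\{2,\dots,k\}$. There are at least $M^m$ such subsets. Let $\omega$ equal $1/2$ on $A$ and $1$ elsewhere. In $\cP_\omega$, the signs of the first half of the poachers have density $1+\frac12\prod_{j\in A}s_j$ relative to the uniform law. Each threshold has density at most $2$ on $(0,1]$, so all rewards are $4$-Lipschitz.

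Put $y_l=\min\{1/2,\,1-\beta_l\}$. Under uniform signs, $\Pr[\tau_l\le\beta_l]=1-y_l$ and $\E[s_l\one[\tau_l\le\beta_l]]=y_l$. So for the first half, the probability of passing over targets $2,\dots,j$ changes by $w_j(A)/2$, where
\[
w_j(A)=\one\big[A\subseteq\{2,\dots,j\}\big]\prod_{l\in A}y_l\prod_{l\in\{2,\dots,j\}\setminus A}(1-y_l).
\]
In particular, $f_\omega(\omega)=\delta:=2^{-m}/8$. Each attack probability is a passing probability or a difference of two consecutive ones, so $\|q_0-q_\omega\|_1\le\sum_jw_j(A)$. Summing $w_j$ over all subsets gives $1$. Hence
\[
\E_\omega\|q_0-q_\omega\|_1\le kM^{-m}.
\]

We have $|f_\omega(\beta)|\le\|q_0-q_\omega\|_1$. Markov's inequality then gives $\Pr_\omega[f_\omega(\beta)>\delta/2]\le16k(2/M)^m$, which is at most $1/4$ for large $k$. Since $|q_0-q_\omega|\le q_0/2\le q_\omega$, inequality \eqref{eq:chi} gives $\KL_\omega(\beta)\le\|q_0-q_\omega\|_1$. So Lemma~\ref{lem:lower} applies with $T=\lfloor M^m/(16k)\rfloor$, and for large $k$,
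\[
\frac{\Reg(T)}{T^\alpha}\ge\frac{2^{-m}\,T^{1-\alpha}}{32}\ge\frac{2^{m}}{1024\,k}.
\]
As $m$ grows linearly in $k$, this proves the theorem. \qed

\end{document}
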